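\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\hw}{\hat{\w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\barmu}{\bar{\bmu}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\I}{\boldsymbol{I}}
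\newcommand{\norm}[1]{\|#1\|_2}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of the sharp out-of-distribution error bound\\[4pt] for importance-weighted estimators}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An overparameterized classifier can be accurate on average and still fail on a group that is rare in its training data. Lai and Muthukumar quantified this effect by bounding the group-wise error of cost-sensitive ridge and minimum-norm estimators in a Gaussian mixture with a spurious feature. We give a short proof of their theorem. It replaces their recursive inversion of the Gram matrix by an entrywise inequality for the group means and a one-line identity. The only concentration result used is the classical bound on the singular values of a Gaussian matrix. The proof covers all positive importance weights and all ridge parameters on a single event. It also dispenses with the assumptions that the signal is strong and that the dimension is at least quadratic in the sample size, and it yields the matching lower bound.
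\end{abstract}

\section{Introduction}\label{sec:intro}
Models that interpolate their training data often predict well on new data from the same source. Their \emph{worst-group} error can be much larger, especially when a \emph{spurious feature} agrees with the label on most training examples and disagrees with it on the rest~\cite{sagawa}. A common remedy is to ask for a larger margin on the minority examples, by an amount set through \emph{importance weights}~\cite{behnia,wangimp}.

Lai and Muthukumar~\cite{lai} determined how such weights affect each group in a Gaussian mixture model (GMM). Their main theorem bounds the group-wise error with an exponent that is sharp up to a constant, and exposes a tradeoff between average accuracy and robustness. The proof is long. It inverts the Gram matrix by two rank-three Woodbury updates and carries ten families of quadratic forms through an induction on these updates.

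\paragraph{Our contributions:}
We prove the same theorem (Theorem~\ref{thm:upper}) without computing any inverse. The obstacle to a direct perturbation argument is that a group with little weight receives little signal, so an error that is small relative to the total signal may still overwhelm it. We get around this by measuring the two perturbations of the Gram matrix in different ways. The deterministic perturbation, due to the group means, is controlled \emph{entrywise}. It changes the margin of each group by a factor close to one, however small that margin is. The random perturbation is controlled in \emph{operator norm}. Apart from a rescaling close to one, it moves the margin by at most a small constant, which a Gaussian tail bound can absorb.

The argument needs fewer assumptions than~\cite{lai} (Table~\ref{tab:comparison}). Since it estimates the margin from both sides, it also recovers their lower bound (Proposition~\ref{pro:lower}) and identifies the limiting constant in the exponent (Corollary~\ref{cor:exact}).

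\paragraph{Organization of paper:}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} sets up the model and states the results, Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:upper}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lower} derives the proposition and the corollary.

\subsection{Related work}\label{sec:related}
The spurious-feature model goes back to Sagawa et al.~\cite{sagawa}. Behnia et al.~\cite{behnia} bounded the worst-group error of cost-sensitive classifiers in it, and Wang et al.~\cite{wangimp} treated importance weighting under class imbalance. Both track the iterates of gradient descent, following Chatterji and Long~\cite{chatterji}. The proof in~\cite{lai}, which is the only earlier proof of its main theorem that we know, belongs to a second line of work. There one separates the means from the noise in the inverse Gram matrix by exact algebra~\cite{cao,wangmulti,wangbinary}. Tsigler et al.~\cite{tsigler} give a detailed analysis of ridge classification with general covariance and one pair of opposite means, without groups or weights.

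The closest precedent for our approach is the \emph{expected kernel approximation} of Mor and Carmon~\cite{mor}. They replace the Gram matrix by its expectation, supported by an operator-norm concentration bound, and obtain closed-form approximations to the error of margin-adjusted classifiers. Their class means are orthogonal, with squared norm of order $\sqrt d$ in our units. Earlier, Wald et al.~\cite{wald} combined concentration with convex duality to prove an impossibility result for interpolators, in a mixture with core and spurious means and with a ratio of dimension to signal like ours. Thus the idea of centering the Gram matrix (Step~2 below) is not new, and the identity in Step~4 is the usual residual identity for a linear system. What we add is the entrywise estimate of Step~3, and the observation that it suffices for a bound that is uniform in the weights.

\subsection{Notation}
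Vectors and matrices are set in bold, and $\norm{\cdot}$ is the Euclidean norm or the operator norm. Inequalities between vectors are meant entrywise, and $\one$ is the all-ones vector. We write $Q(t)=\Pr[\mathcal N(0,1)>t]$, and recall that $Q(t)\le e^{-t^2/2}$ for $t\ge0$. In subscripts we identify $\pm$ with $\pm1$.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.25}
\caption{Assumptions under which the group-wise error bound is stated}
\label{tab:comparison}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Dimension $d$ & Core signal $\norm{\barmu_c}^2$ & Sample size $n$\\
\hline\hline
Lai and Muthukumar~\cite{lai} & $\Omega(nR_++n^2\log(n/\delta))$ & $\Omega(n\log(n/\delta))$ & $\Omega(\log(1/\delta))$\\
\hline
\textbf{This paper} & $\Omega((n+\log(1/\delta))\max\{R_+,1\})$ & no condition & no condition\\
\hline
\end{tabular}
\end{table}

\section{Our group-wise error characterizations}\label{sec:results}

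\paragraph{Data distribution.}
The model is that of~\cite{behnia,lai}. An example has a label $y\in\{\pm1\}$, an attribute $a\in\{\pm1\}$ and a feature vector
\[
\x=y\barmu_c+a\barmu_s+\z\in\R^d,
\]
where $\z\sim\mathcal N(\zero,\I_d)$ is independent of $(y,a)$. The core mean $\barmu_c\ne\zero$ and the spurious mean $\barmu_s$ are orthogonal. The \emph{group} of the example is $b=ya$. Put
\[
\bmu_b=\barmu_c+b\barmu_s,\qquad R_\pm=\norm{\barmu_c}^2\pm\norm{\barmu_s}^2,\qquad\text{so that}\quad \bmu_b^\top\bmu_{b'}=R_{bb'}.
\]

\paragraph{Training dataset.}
We observe $n$ independent examples $(\x_i,y_i,a_i)$, with $b_i=y_ia_i$. The matrix $\X\in\R^{n\times d}$ has rows $\x_i^\top$, the vector $\y$ lists the labels, and $n_b\ge1$ is the number of examples in group $b$. We condition on the training labels and attributes throughout, so their distribution plays no role.

\paragraph{Assumptions on data.}
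As in~\cite{lai}, the core feature is at least as strong as the spurious one: $R_-\ge0$. Given a failure probability $\delta\in(0,1)$, define
\begin{equation}\label{eq:eta}
r=\sqrt n+1+\sqrt{2\log(6/\delta)},\qquad \eta=r\sqrt{\frac{\max\{R_+,1\}}{d}}.
\end{equation}

\begin{assumption}\label{asm}
The dimension is large enough that $\eta\le1/20$.
\end{assumption}

This is weaker than Assumption~1 of~\cite{lai}, which requires, for a sufficiently large constant $C$,
\[
\text{(A) } n\ge C\log\tfrac1\delta,\qquad
\text{(B) } \norm{\barmu_c}^2\ge Cn\log\tfrac n\delta,\qquad
\text{(C) } d\ge CR_+n,\qquad
\text{(D) } d\ge Cn^2\log\tfrac n\delta.
\]
Indeed, let $C\ge6400$. Since $n\ge2$, (A) gives $r\le4\sqrt n$ and (B) gives $R_+\ge1$. Then (C) gives $\eta^2\le16/C\le1/400$.

\paragraph{Estimators.}
Given adjustment weights $\Delta_+,\Delta_->0$, let $\bDelta$ be the diagonal matrix with entries $\Delta_{b_i}$. The \emph{cost-sensitive ridge estimator} with parameter $\tau\ge0$ is
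\begin{equation}\label{eq:estimator}
\hw=\X^\top(\X\X^\top+\tau\I)^{-1}\bDelta^{-1}\y.
\end{equation}
At $\tau=0$ it is the \emph{cost-sensitive minimum-norm interpolator}, the shortest $\w$ with $\Delta_{b_i}\w^\top\x_i=y_i$ for every $i$.

\paragraph{Generalization error.}
The error of $\w\neq\zero$ on group $b$ is $\Risk_b(\w)=\Pr[y\w^\top\x<0\mid ya=b]$, where $(\x,y,a)$ is a test example. Within group $b$ we have $y\x\sim\mathcal N(\bmu_b,\I_d)$, and therefore
\begin{equation}\label{eq:risk}
\Risk_b(\hw)=Q(\gamma_b),\qquad \gamma_b\coloneqq\frac{\hw^\top\bmu_b}{\norm{\hw}}.
\end{equation}
We call $\gamma_b$ the \emph{margin} of group $b$.

\subsection{Error analysis results}
Following~\cite{lai}, set $n_\Delta=n_+/\Delta_+^2+n_-/\Delta_-^2$ and $\alpha_\pm=n_\pm/(\Delta_\pm^2n_\Delta)$. The next statement contains~\cite[Theorem~1]{lai}, with the explicit constant $1/8$.

\begin{theorem}\label{thm:upper}
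Under Assumption~\ref{asm}, there is an event of probability at least $1-\delta$ on which
\[
\Risk_b(\hw)\le\exp\left(-\frac{\alpha_+R_b^2n_++\alpha_-R_{-b}^2n_-}{8d}\right)
\]
for both groups $b\in\{\pm1\}$, all weights $\Delta_\pm>0$ and all $\tau\ge0$.
\end{theorem}

The proof compares the margin with the deterministic quantity
\[
S_b\coloneqq\frac{R_b\sqrt{\alpha_+n_+}+R_{-b}\sqrt{\alpha_-n_-}}{\sqrt d}.
\]
Both terms in the numerator are nonnegative, so
\begin{equation}\label{eq:ST}
T_b\le S_b^2\le2T_b,\qquad\text{where}\quad T_b\coloneqq\frac{\alpha_+R_b^2n_++\alpha_-R_{-b}^2n_-}{d}.
\end{equation}
The same comparison gives the lower bound of~\cite[Proposition~1]{lai}.

\begin{proposition}\label{pro:lower}
On the event of Theorem~\ref{thm:upper}, we have $\Risk_b(\hw)\ge\frac1{10}\exp(-4T_b)$ for all $b$, $\Delta_\pm$ and $\tau$.
\end{proposition}

When $\eta$ is small, the gap between the constants in these two bounds can be closed.

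\begin{corollary}\label{cor:exact}
Consider a sequence of problems with $\eta\to0$, with arbitrary weights and ridge parameters. On the events of Theorem~\ref{thm:upper}, we have $\Risk_b(\hw)-Q(S_b)\to0$. If also $S_b\to\infty$, then $\Risk_b(\hw)=\exp(-(\frac12+o(1))S_b^2)$.
\end{corollary}

Since $S_b$ does not involve $\tau$, ridge regularization has no effect on the leading constant of the exponent in this limit.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
The proof has four steps. Step~1 absorbs the labels into the data. Step~2 bounds the random part of the Gram matrix, and Step~3 handles its deterministic part. Step~4 combines them to estimate the margin. We repeatedly use the following consequences of Eq.~\eqref{eq:eta}:
\[
r\le\eta\sqrt d,\qquad \sqrt{nR_+}\le r\sqrt{R_+}\le\eta\sqrt d.
\]

\medskip\noindent\textbf{Step 1.}
Let $\A=\operatorname{diag}(\y)\X$. Then $\A=\M+\Z$, where $\M$ has rows $\bmu_{b_i}^\top$ and $\Z$ has independent standard Gaussian entries. Since $\operatorname{diag}(\y)^2=\I$, Eq.~\eqref{eq:estimator} becomes $\hw=\A^\top(\A\A^\top+\tau\I)^{-1}\bDelta^{-1}\one$. For a group $b$, define
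\[
\bu=\bDelta^{-1}\one/\sqrt{n_\Delta},\qquad \m=\M\bmu_b,\qquad \G=\M\M^\top,\qquad \lambda=d+\tau.
\]
Here $\bu$ is a unit vector with positive entries $u_i=\sqrt{\alpha_{b_i}/n_{b_i}}$, while $m_i=R_{b_ib}$ and $G_{ij}=R_{b_ib_j}$ lie in $[0,R_+]$. Hence
\begin{equation}\label{eq:basic}
\bu^\top\m=\sqrt d\,S_b,\qquad \norm{\m}\le\sqrt n\,R_+,\qquad \norm{\G}\le nR_+\le\eta^2d.
\end{equation}

\medskip\noindent\textbf{Step 2.}
We use the following classical result; see~\cite[Theorem~II.13]{davidson} or~\cite[Corollary~5.35]{vershynin}.

\begin{lemma}\label{lem:gauss}
Let $N\ge k$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all $k$ singular values of an $N\times k$ matrix with independent standard Gaussian entries are within $\sqrt k+t$ of $\sqrt N$.
\end{lemma}

Apply it with $t=\sqrt{2\log(6/\delta)}$ to $\Z^\top$ and to the two $n\times1$ matrices $\Z\bmu_\pm/\sqrt{R_+}$. With probability at least $1-\delta$,
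\begin{equation}\label{eq:event}
\norm{\Z\Z^\top-d\I}\le2r\sqrt d+r^2\qquad\text{and}\qquad\norm{\Z\bmu_\pm}\le r\sqrt{R_+}.
\end{equation}
This is the event in the theorem. It does not depend on $b$, $\Delta_\pm$ or $\tau$, and the rest of the proof is deterministic. Consider the centered Gram matrix
\[
\E\coloneqq\A\A^\top-d\I-\G=(\Z\Z^\top-d\I)+\Z\M^\top+\M\Z^\top.
\]
Each of the $n$ columns of $\Z\M^\top$ is one of $\Z\bmu_\pm$, so $\norm{\Z\M^\top}\le r\sqrt{nR_+}$. Therefore
\begin{equation}\label{eq:E}
\norm{\E}\le r\bigl(2\sqrt d+r+2\sqrt{nR_+}\bigr)\le3r\sqrt d,
\qquad
\norm{\A\A^\top-d\I}\le\norm{\E}+\norm{\G}\le4\eta d.
\end{equation}

\medskip\noindent\textbf{Step 3.}
The next lemma shows that solving a linear system with the normalized expected Gram matrix $\I+\G/\lambda$ changes each entry of $\m$ by only a small fraction \emph{of that entry}. This is what allows arbitrary weights.

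\begin{lemma}\label{lem:entrywise}
There is a vector $\bv\in\R^n$ with $(\I+\G/\lambda)\bv=\m$ and $(1-\eta^2)\m\le\bv\le\m$.
\end{lemma}

\begin{proof}
For any signs $s,s'$ we have $R_sR_{s'}\le R_+R_{ss'}$: this is an equality unless $s=s'=-1$, when it reads $R_-^2\le R_+^2$. Thus $G_{ij}m_j\le R_+m_i$, and summing over $j$ gives
\[
\G\m\le nR_+\m\le\eta^2\lambda\m.
\]
As $\G$ has nonnegative entries, the map $\bv\mapsto\m-\G\bv/\lambda$ sends the box $\{\zero\le\bv\le\m\}$ into its subset $\{(1-\eta^2)\m\le\bv\le\m\}$. The map is a contraction by Eq.~\eqref{eq:basic}, so it has a fixed point in that subset.
\end{proof}

\medskip\noindent\textbf{Step 4.}
Let $\K=(\A\A^\top+\tau\I)/\lambda=\I+(\G+\E)/\lambda$. This matrix is symmetric, and $\norm{\K-\I}\le4\eta<1$ by Eq.~\eqref{eq:E}. Put $\bc=\K^{-1}\bu$ and $\w=\A^\top\bc$. Then $\w$ is a positive multiple of $\hw$ and has the same margins. Lemma~\ref{lem:entrywise} gives $\m=\K\bv-\E\bv/\lambda$, and hence the identity
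\begin{equation}\label{eq:identity}
\w^\top\bmu_b=\bc^\top(\m+\Z\bmu_b)=\bu^\top\bv+\bc^\top(\Z\bmu_b-\E\bv/\lambda).
\end{equation}
We now divide each of the two terms on the right by $\norm{\w}$. By Eq.~\eqref{eq:E}, both ratios
\[
\frac{\norm{\w}^2}{d\norm{\bc}^2}=\frac{\bc^\top\A\A^\top\bc}{d\norm{\bc}^2}
\qquad\text{and}\qquad
\frac1{\norm{\bc}}=\frac{\norm{\K\bc}}{\norm{\bc}}
\]
lie in $[1-4\eta,1+4\eta]$. For $\eta\le1/20$ we have $(1+4\eta)^{-1/2}\ge1-2\eta$ and $(1-4\eta)^{-1/2}\le1+\frac52\eta$, so
\begin{equation}\label{eq:norms}
\frac{\sqrt d\,\norm{\bc}}{\norm{\w}}\le\frac98,
\qquad
1-6\eta\le\frac{\sqrt d}{\norm{\w}}\le1+7\eta.
\end{equation}
For the first term, $\bu\ge\zero$, Lemma~\ref{lem:entrywise} and Eq.~\eqref{eq:basic} give $(1-\eta^2)S_b\le\bu^\top\bv/\sqrt d\le S_b$. So $\bu^\top\bv/\norm{\w}$ is within $7\eta S_b$ of $S_b$. For the second term, $\norm{\bv}\le\norm{\m}\le\sqrt nR_+$ and $\lambda\ge d$ give
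\[
\norm{\Z\bmu_b-\E\bv/\lambda}\le r\sqrt{R_+}+\frac{3r\sqrt n\,R_+}{\sqrt d}\le(\eta+3\eta^2)\sqrt d.
\]
By Cauchy--Schwarz and Eq.~\eqref{eq:norms}, this term changes the margin by at most $\frac98(\eta+3\eta^2)\le2\eta$. We have shown that
\begin{equation}\label{eq:margin}
|\gamma_b-S_b|\le7\eta S_b+2\eta.
\end{equation}
In particular, $\gamma_b\ge0.65S_b-0.1$. If $S_b\ge1$, then $\gamma_b\ge S_b/2$ and $Q(\gamma_b)\le e^{-S_b^2/8}$. If $S_b<1$, then $Q(\gamma_b)\le Q(-0.1)<7/8\le e^{-S_b^2/8}$. In both cases Eqs.~\eqref{eq:risk} and~\eqref{eq:ST} give $\Risk_b(\hw)\le e^{-T_b/8}$, which is the theorem.\qed

\section{Conclusion}\label{sec:conclusion}
The group-wise error bound of Lai and Muthukumar follows from an operator-norm bound on the centered Gram matrix and the entrywise inequality $\G\m\le nR_+\m$. The importance weights enter the argument only through a nonnegative unit vector, and the ridge parameter only through the inequality $\lambda\ge d$. This explains why the constants depend on neither. The entrywise step relies on the group means having nonnegative inner products. It would be interesting to find an equally short analysis for mixtures of many groups whose means may be negatively correlated.

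\appendix

\section{Proofs of Proposition~\ref{pro:lower} and Corollary~\ref{cor:exact}}\label{app:lower}
Both statements follow from the margin estimate in Eq.~\eqref{eq:margin}.

\subsection{Proof of Proposition~\ref{pro:lower}}
For $t\ge0$, integrating the Gaussian density over $[t,t+1]$ gives $Q(t)\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}$. By Eq.~\eqref{eq:margin} we have $\gamma_b\le t$ for $t=1.35S_b+0.1$, and by Eq.~\eqref{eq:ST},
\[
\tfrac12(t+1)^2\le1.35^2S_b^2+1.1^2\le4T_b+1.21.
\]
Hence $\Risk_b(\hw)\ge Q(t)\ge(2\pi)^{-1/2}e^{-1.21}e^{-4T_b}\ge\frac1{10}e^{-4T_b}$.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}
Fix $L\ge1$. If $S_b\le L$, then $|Q(\gamma_b)-Q(S_b)|\le(7L+2)\eta$, because $Q$ is $1$-Lipschitz. If $S_b>L$, then $\gamma_b\ge S_b/2$, so both $Q(\gamma_b)$ and $Q(S_b)$ lie in $[0,Q(L/2)]$. Letting $\eta\to0$ and then $L\to\infty$ proves the first claim. If also $S_b\to\infty$, then Eq.~\eqref{eq:margin} gives $\gamma_b/S_b\to1$. The second claim now follows from $\log Q(t)\sim-t^2/2$ as $t\to\infty$.\qed

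\end{document}
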